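# Secure Communication over 1-2-1 Networks with Finite Terminal Memory and Bufferless Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Ezzeldin, Cardone and Fragouli showed that coding across time slots raises the secure rate of 1-2-1 networks against $K$ wiretaps. This paper determines how much storage that gain requires when, as in their schemes, relays are bufferless and the beam schedule is fixed in advance. First, we characterize the secure capacity of every such network when the terminals can store $\mu$ packets. Then, we evaluate it for unit capacity links. With one beam and $H_e>K$ edge disjoint paths it equals $\min\{\mu/K,\,1-K/H_e\}$, and it has a closed form for any number of beams when edge and vertex connectivity agree. Finally, we show that unequal link capacities can require far more memory. For fixed $K$, bounded capacities and an unrestricted number of terminal beams, the worst-case memory needed to come within a small additive $\delta>0$ of the unlimited-memory rate is $\min\{1/\delta,|E|^{K/2}\}$ up to a logarithmic factor, where $|E|$ is the number of links.

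## I. Introduction

A millimeter wave link works only while its two endpoints point their beams at each other. The 1-2-1 model [2] captures this constraint. Each relay has one receive beam and one transmit beam, and the source and the destination have $M$ beams each.

In a traditional unit capacity network with min-cut $H$ and keys generated at the source, an eavesdropper Eve who taps $K$ edges reduces the capacity to $H-K$ [3]. Agarwal et al. [1] found that a 1-2-1 network can lose much less. For example, a single-beam diamond network with $N$ relays has unsecure capacity one and secure capacity $1-K/N$. The source cycles through the relays, so Eve misses most of the packets.

This gain relies on storage. Eve can hear everything sent in any $K$ consecutive slots, so whatever is delivered securely in those slots must be protected by something remembered from earlier. The multi-beam scheme of [1] draws $K\binom{H-1}{M-1}$ key packets in advance when there are $H\ge M$ vertex disjoint paths. We ask how far such storage can be reduced, and what rate survives below that point.

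**Main Contributions.** We assume bufferless relays and a prearranged schedule, and allow arbitrary codes and packet lengths.

(a) We characterize the secure capacity with terminal memory $\mu$ for every topology, all link capacities, and all $M$ and $K$ (Theorem 1). Although Eve is static, the formula involves an eavesdropper who may move her wiretaps at a price of $\mu$ per move.

(b) We give the whole memory–rate tradeoff in closed form for both classes of unit capacity networks solved in [1] (Theorem 2). Fewer than $K$ packets achieve their capacity. For the non-uniform diamond networks of [1], the sum of the $K$ largest path capacities suffices (Theorem 3).

(c) We show that no bound of this kind extends to general networks. For fixed $K$ and bounded capacities, the worst-case memory for a small additive loss $\delta>0$ is $\min\{1/\delta,|E|^{K/2}\}$, up to a factor $O(\log(|E|/\delta))$ (Theorems 4 and 5). The lower bound uses capacities in $\{1,2\}$ and many terminal beams. Even with $M=K=1$ and all capacities $1+o(1)$, zero loss can require memory $\Omega(|E|^{1/4})$ (Theorem 6).

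**Related Work.** The bounds of [1] were improved for atomic networks in [4], and multilevel secrecy was studied in [5]. We know of no earlier work that limits memory in secure 1-2-1 networks. Finite key buffers have been studied for fading channels [6], and eavesdroppers who really do switch paths in [7].

Our bound $\mu/K$ is an entropy counterpart of the trellis complexity bound of Lafourcade and Vardy [8]. Our code combines coset coding [9] with generic coefficients [10]. The cost in Theorem 1 is the offline optimum of a uniform metrical task system [11], and for $\mu=\infty$ it leads to a robust flow problem in the sense of [12]. Section IV borrows the counting of switching sequences from online learning [13], paths with forbidden pairs from [14], and the Hadamard lower bound from discrepancy theory [15].

**Paper Organization.** Section II gives the model and the general formula. Section III treats unit capacities and Section IV non-uniform capacities. Section V concludes.

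## II. System Model and Capacity with Finite Memory

**Notation.** We write $[n]=\{1,\dots,n\}$, $[s:t]=\{s,\dots,t\}$ and $x^+=\max(x,0)$. A path always runs from the source $S$ to the destination $D$. The maximum numbers of edge disjoint and vertex disjoint paths are $H_e$ and $H_v$.

**1-2-1 Model.** The network is a directed acyclic graph $G=(V,E)$ in which every edge lies on a path. Edge $e$ has capacity $c_e>0$, and path $p$ has capacity $c(p)=\min_{e\in p}c_e$.

Relays are *bufferless*: what a relay sends in a slot depends only on what it receives in that slot and on fresh private randomness. Information therefore reaches $D$ only along fully activated paths. We describe a slot by its *state* $\sigma$, a set of at most $M$ paths no two of which share a relay.

A code fixes a *schedule* $\sigma^n=(\sigma_1,\dots,\sigma_n)$ and an integer packet length $\ell\ge1$. An active edge carries at most $c_e\ell$ bits per slot. Rate and memory are measured in packets of $\ell$ bits.

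**Terminal Memory.** The message $W=(W_1,\dots,W_n)$ is uniform on a product of finite sets, some of which may be singletons. In slot $t$:

- The source computes its packets and a register $Q_t$ from $W$, $Q_{t-1}$ and fresh randomness.
- The destination receives packets $Y_t$. It computes an estimate $\hat W_t$ and a register $U_t$ from $Y_t$, $U_{t-1}$ and its earlier estimates.

The registers $Q_0,U_0$ are constant, and all maps may depend on $t$. A terminal has *memory* $\mu$ if its register takes at most $2^{\mu\ell}$ values in each slot. Access to the message and to past estimates is free, which only strengthens our outer bounds.

**Adversary Model and Security.** Eve picks a set $A$ of $K$ edges, where $1\le K\le|E|$, and observes all their packets $T_A$ over the $n$ slots. There are $d=\binom{|E|}{K}$ such sets. A rate $R$ is achievable if, for every $\epsilon>0$, some code satisfies
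$$H(W)\ge n\ell R,\qquad \Pr[\hat W\ne W]\le\epsilon,\qquad I(W;T_A)\le\epsilon\ \text{ for all }A .$$
Let $C(\mu)$ be the supremum of achievable rates when both terminals have memory $\mu$. Define
$$\mu^*(\delta)=\inf\{\mu: C(\mu)\ge C(\infty)-\delta\}.$$
Note that $C(\infty)$ also refers to bufferless relays.

**Secure Capacity.** Let $u_A(\sigma)$ be the total capacity of the paths in $\sigma$ that avoid $A$. For an interval $J$ of slots, put $u_A(J)=\sum_{t\in J}u_A(\sigma_t)$. Define
$$\Phi_\mu(\sigma^n)=\min_{A_1,\dots,A_n}\Big[\sum_{t=1}^n u_{A_t}(\sigma_t)+\mu\,\big|\{t<n:A_{t+1}\ne A_t\}\big|\Big]. \tag{1}$$
Equivalently, $\Phi_\mu$ is the minimum of $(j-1)\mu+\sum_i\min_Au_A(J_i)$ over all partitions of $[n]$ into intervals $J_1,\dots,J_j$. For $\mu=\infty$, no change of set is allowed.

**Theorem 1.** *For every 1-2-1 network with bufferless relays and every $\mu\in[0,\infty]$,*
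$$C(\mu)=\sup_{n,\ \sigma^n}\frac{\Phi_\mu(\sigma^n)}{n}. \tag{2}$$
*The capacity is the same if only the source, or only the destination, is limited to memory $\mu$. Every smaller rate is achieved with zero error and zero leakage by a linear code that reads and decodes $W_t$ in slot $t$.*

*Proof.* **Achievability:** Fix a schedule. We may take $\mu$ finite, since $\Phi_\infty=\Phi_\mu$ for large $\mu$. Split each packet into $h$ symbols of $\mathbb F_q$, where $q$ is a power of two. Path $p$ then carries $\lfloor hc(p)\rfloor$ symbols, and a register holds $m=\lfloor h\mu\rfloor$ symbols. In this part of the proof, $u_A$ counts symbols.

Let $B_t$ be the value of (1) for the first $t$ slots with these integer parameters, and let $B_0=0$. Then $B_n\ge h\Phi_\mu-n(M+1)$. Put $b_t=B_t-B_{t-1}$. Truncating or extending an optimal sequence in (1) shows that $b_t$ lies between zero and the number of symbols sent in slot $t$. It also shows that, for all $A$ and $1\le s<t$,
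$$B_t\le u_A([t]),\qquad B_t-B_s\le m+u_A([s+1:t]). \tag{3}$$

Relays simply forward. Take $W_t\in\mathbb F_q^{b_t}$ and $U_0=0$, and let the destination compute
$$(W_t,U_t)=\mathbf D_t\,(U_{t-1},Y_t).$$
We want matrices $\mathbf D_t$ with two properties:

1. The block of $\mathbf D_t$ that maps $Y_t$ to $W_t$ is surjective.
2. For each $A$, the overall map from $Y^n$ to $W$ remains surjective when the symbols on paths meeting $A$ are set to zero.

Each requirement holds when a suitable minor is nonzero. These minors are polynomials in the matrix entries, with degrees bounded independently of $q$. For large $q$, it therefore suffices to meet each requirement separately. Property 1 can be met because of the upper bound on $b_t$.

For Property 2, fix $A$ and use the register as a queue. In slot $t$, append the untapped symbols, output and remove $b_t$ symbols, and discard any excess over $m$. By induction, the queue length just before discarding is
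$$\min\Big\{u_A([t])-B_t,\ \min_{1\le s<t}\big[m+u_A([s+1:t])-(B_t-B_s)\big]\Big\}.$$
This is nonnegative by (3), so the queue never runs short. The output consists of $B_n$ distinct untapped symbols, which gives Property 2 for this $A$.

Now fix matrices with both properties. The source keeps a copy of the destination's register. In slot $t$, it draws $Y_t$ uniformly from the vectors that decode to $W_t$. By Property 1, $Y_t$ is uniform given the past, so $Y^n$ is uniform. By Property 2, $W$ is then uniform given the tapped symbols. Letting $h\to\infty$ gives the rate $\Phi_\mu/n$.

**Outer Bound:** Consider any code with $\epsilon\le1/2$. Let $Z^A$ consist of the packets that reach $D$ along paths meeting $A$. Each is obtained from the packet on the last tapped edge of its path, using fresh randomness that affects no tapped packet. Hence $I(W;Z^A)\le\epsilon$. By Fano's inequality, both $H(W|\hat W)$ and $H(\hat W|W)$ are at most $f=H_b(\epsilon)+\epsilon H(W)$, where $H_b$ is the binary entropy.

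Take a partition that attains $\Phi_\mu$. Consider one of its intervals $J$, with minimizing set $A$, and write $Z=Z^A$. The subscript $<$ refers to the slots before $J$.

Suppose first that the source has memory $\mu$. Since $Z_<$ is part of $Y_<$,
$$\begin{aligned}
I(W;Y_J|Y_<)&\le \ell u_A(J)+I(W;Z_J|Y_<)\\
&\le \ell u_A(J)+I(W,Y_<;Z_J|Z_<)\\
&=\ell u_A(J)+I(W;Z_J|Z_<)+I(Y_<;Z_J|W,Z_<).
\end{aligned}$$
Given $W$ and the source register at the start of $J$, the packets $Z_J$ are independent of $Y_<$. The last term is therefore at most $\mu\ell$, and it is zero for the first interval. By the chain rule, the middle terms of all intervals with the same $A$ sum to at most $I(W;Z^A)$. Thus
$$H(W)-f\le I(W;Y^n)\le\ell\Phi_\mu+d\epsilon .$$

Suppose instead that the destination has memory $\mu$. Then $\hat W_J$ is determined by $\hat W_<$, $Y_J$ and the register at the start of $J$, so
$$H(\hat W_J|\hat W_<)\le I(\hat W_J;Z|\hat W_<)+\ell u_A(J)+\mu\ell .$$
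Again, the term $\mu\ell$ is absent for the first interval. The information terms with the same $A$ sum to at most $I(\hat W;Z^A)\le\epsilon+f$. Thus
$$H(W)-f\le H(\hat W)\le\ell\Phi_\mu+d(\epsilon+f).$$
In either case, dividing by $n\ell$ and letting $\epsilon\to0$ proves (2). ∎

We will use two consequences. First, with $\pi$ ranging over distributions on states,
$$C(\infty)=\max_\pi\min_A\ \mathbb E_\pi\, u_A(\sigma). \tag{4}$$
Second, $\Phi_\mu$ is superadditive under concatenation, so repeating a schedule never lowers $\Phi_\mu/n$. Repeating it $j$ times and cutting the result into intervals of length $j$ gives
$$C(\mu)\le\frac1j\Big(\mu+\max_{\sigma^j}\min_A u_A([j])\Big)\qquad\text{for every }j\ge1. \tag{5}$$

## III. Networks with Unit Link Capacities

The bounds of [1] coincide when $M=1$ and when $H_e=H_v$. We find the whole tradeoff in both cases. For $H>K$ and an integer $x=qH+y$ with $0\le y<H$, let
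$$\varphi(x)=q(H-K)+(y-K)^+ .$$

**Theorem 2.** *Consider a unit capacity network with bufferless relays and $H=H_e>K$.*

*(a) If $M=1$, then*
$$C(\mu)=\min\Big\{\frac{\mu}{K},\ 1-\frac KH\Big\},\qquad \mu^*(0)=K\Big(1-\frac KH\Big).$$

*(b) If $H_v=H_e$ and $\hat M=\min(M,H)$, then*
$$C(\mu)=\min\Big\{\hat M\Big(1-\frac KH\Big),\ \min_{j\in[H]}\frac{\mu+\varphi(j\hat M)}{j}\Big\}, \tag{6}$$
$$\mu^*(0)=\max_{\substack{0\le y<H\\ \gcd(\hat M,H)\,\mid\, y}}\Big(\min(y,K)-\frac{yK}{H}\Big).$$

*Proof.* Set $\hat M=1$ in case (a). In both cases we show that $C(\mu)$ equals
$$\psi=\inf_{j\ge1}\frac{\mu+\varphi(j\hat M)}{j}.$$

**Achievability:** Take $H$ paths that are edge disjoint in case (a) and vertex disjoint in case (b). Use them in cyclic order, $\hat M$ per slot. If $j\hat M=qH+y$, then any $j$ consecutive slots use $y$ of the paths $q+1$ times and the others $q$ times. Eve's edges meet at most $K$ of the paths, so $u_A(J)\ge\varphi(|J|\hat M)$ for every interval $J$. Summing over a partition gives $\Phi_\mu+\mu\ge n\psi$.

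**Outer Bound:** Fix an edge cut of size $H$. In $j$ slots, at most $j\hat M=qH+y$ packets are sent. Assign each to one cut edge on its path, and let $A$ consist of the $K$ edges with the most packets. If each edge of $A$ has at least $q+1$ packets, at most $q(H-K)+y-K$ packets remain. Otherwise every other cut edge has at most $q$ packets. Hence $u_A([j])\le\varphi(j\hat M)$, and (5) gives $C(\mu)\le\psi$.

It remains to evaluate $\psi$. Increasing $j$ by $H$ adds $\hat M(H-K)$ to the numerator, which gives (6). The first term of (6) is the minimum exactly when, for all $j$,
$$\mu\ge j\hat M(1-K/H)-\varphi(j\hat M)=\min(y,K)-yK/H,$$
where $y=j\hat M\bmod H$. This gives $\mu^*(0)$.

For $\hat M=1$, the term $j=K$ in (6) equals $\mu/K$. The earlier terms are no smaller, and the later ones are weighted averages of $\mu/K$ and $1$. This gives (a). ∎

### A. Discussion

At $\mu=0$, formula (1) separates over slots. Every unit capacity network therefore has $C(0)=(\min(M,H_v)-K)^+$. This is the unsecure capacity minus $K$, as in a traditional network. The whole gain over that rule is paid for with memory.

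*Example 1.* Let $M=1$, $K=2$ and $H_e=4$. The scheme of [1] uses two keys to reach rate $1/2$, but one stored packet is enough. Send $X_1,X_2,\dots$ cyclically over the four paths, uniformly at random subject to
$$W_i=X_{2i-1}\oplus X_{2i}\oplus X_{2i+1}.$$
Each terminal stores only a running sum. If the two untapped paths carry all the odd packets or all the even packets, each equation contains a new untapped packet. Otherwise, every second equation contains an untapped packet of its own. The remaining equations have disjoint supports, each containing an untapped packet. In all cases the equations have full rank on the untapped packets, so Eve learns nothing.

*Example 2.* Let $H_e=H_v=20$, $M=10$ and $K=3$. The scheme of [1] draws $277{,}134$ key packets. A cyclic schedule with fresh keys every $20$ packets reduces the storage to $3$. Theorem 2 gives $C(\mu)=\min\{7+\mu,\,17/2\}$, so the optimum is $3/2$.

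*Relays with buffers.* Some of these results do not need bufferless relays. In the outer bound of Theorem 1, take $Y_t$ to be the packets sent or received by the limited terminal, and choose $A$ among that terminal's edges. The argument then uses nothing about the relays.

For $M=1$, intervals of $K$ slots now give $R\le\mu/K$. Together with [1, Theorem 3], which gives $R\le1-K/H_e$ when only the source is randomized, this extends Theorem 2(a) to deterministic relays with unlimited buffers. The same argument extends Theorem 1 to arbitrary relays in any diamond network whose paths have equal capacities on their two hops.

## IV. Networks with Non-Uniform Link Capacities

Let $v_A(\sigma)$ be the total capacity of the paths in $\sigma$ that meet $A$, and define $v_A(J)$ by summing over slots. Then $\Phi_\mu$ equals the total capacity of the schedule minus
$$\Gamma=\max\Big[\sum_{i=1}^j v_{A_i}(J_i)-(j-1)\mu\Big], \tag{7}$$
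where the maximum is over partitions into intervals and sets $A_1,\dots,A_j$.

### A. Memory That Suffices

**Theorem 3.** *Consider a diamond network with $M=1$ and $N>K$ relays, in which both edges of path $i$ have capacity $C_i$. If $C_1\ge\dots\ge C_N$, then $\mu^*(0)\le C_1+\dots+C_K$.*

*Proof.* Let $\mu=C_1+\dots+C_K$. Let $\pi_i$ be the frequency of path $i$ in an optimal solution of (4), and put $\lambda=\max_A\mathbb E_\pi v_A$. For each $i$ with $\pi_i>0$, mark the multiples of $1/\pi_i$ in $(0,T]$. Use the paths in the order of their marks, breaking ties arbitrarily. This takes at most $T$ slots and has total capacity $T\sum_i\pi_iC_i-O(1)$.

An interval whose marks span a length $\tau$ uses path $i$ at most $\pi_i\tau+1$ times. Hence $v_A(J)\le\lambda\tau+\mu$. The spans in a partition sum to at most $T$, so $\Gamma\le\lambda T+\mu$. Letting $T\to\infty$ completes the proof. ∎

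By Theorem 2(a), this bound is asymptotically tight for equal capacities as $N\to\infty$. For general networks we obtain larger bounds.

**Theorem 4.** *For any network with bufferless relays, let $\Lambda\ge K\max_ec_e$ and $d=\binom{|E|}K$. Then $\mu^*(0)\le(2d+1)\Lambda$. Moreover, for $0<\delta\le\Lambda$,*
$$\mu^*(\delta)\le\min\Big\{\frac{\Lambda^2}{4\delta}\ln\frac{d\Lambda^2}{\delta^2},\ \ \Lambda+\Lambda\sqrt{2d\ln\frac{4d^3\Lambda}{\delta}}\Big\}.$$

*Proof.* The paths of a state are edge disjoint, so $0\le v_A(\sigma)\le\Lambda$. Take a basic optimal solution $\pi$ of the linear program (4). It is supported on at most $d$ states. Put $\lambda=\max_A\mathbb E_\pi v_A$.

For the first term, draw $n$ states independently from $\pi$. Bound the exponential of the maximum in (7) by a sum, and apply Hoeffding's lemma. For $\theta>0$,
$$\mathbb E\,e^{\theta(\Gamma-n\lambda)}\le\sum_{j=1}^n\binom{n-1}{j-1}d^je^{-\theta\mu(j-1)}e^{n\theta^2\Lambda^2/8}=d\,(1+de^{-\theta\mu})^{n-1}e^{n\theta^2\Lambda^2/8}.$$
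Jensen's inequality and Theorem 1 give, as $n\to\infty$,
$$C(\infty)-C(\mu)\le\frac{\theta\Lambda^2}8+\frac{de^{-\theta\mu}}{\theta}.$$
With $\theta=4\delta/\Lambda^2$ and $\mu=\theta^{-1}\ln(d\Lambda^2/\delta^2)$, the right side is $3\delta/4$.

For the other two bounds, draw independent $\xi_\sigma$ uniformly from $[0,1)$, and put $z_\sigma(t)=\lfloor t\pi(\sigma)+\xi_\sigma\rfloor$. In round $t\in[T]$, use once each state with $z_\sigma(t)>z_\sigma(t-1)$. The number of uses of each state differs from $T\pi(\sigma)$ by at most one. Let
$$X_t=\max_A\Big|\sum_\sigma\big(z_\sigma(t)-t\pi(\sigma)\big)v_A(\sigma)\Big| .$$
The summands are independent and centered, and each has range at most $\Lambda$. Hence $X_t\le d\Lambda$, and Hoeffding's inequality gives
$$\Pr[X_t>x]\le2d\,e^{-2x^2/(d\Lambda^2)} .$$

An interval that starts in round $s$ and ends in round $t$ satisfies
$$v_A(J)\le\lambda(t-s)+\Lambda+X_{s-1}+X_t .$$
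In a partition, the differences $t-s$ sum to at most $T$. At most $d$ intervals start in any round, and at most $d$ end there. For $\mu=\Lambda+2x$, it follows that
$$\Gamma\le\lambda T+\mu+2d\sum_{t=0}^T(X_t-x)^+ .$$
For $x=d\Lambda$ the last sum vanishes, which bounds $\mu^*(0)$. In general, taking expectations and letting $T\to\infty$ gives
$$C(\infty)-C(\mu)\le4d^3\Lambda\,e^{-2x^2/(d\Lambda^2)}.$$
Setting the right side equal to $\delta$ gives the second term. ∎

### B. Memory That Is Necessary

We now show that both terms of Theorem 4 are needed. The following lemma, proved in the Appendix, will provide an imbalance for Eve to exploit.

**Lemma 1.** *Let $\nu:\mathbb F_2^m\to\{0\}\cup[1,\infty)$ have total mass $t$ and at most $2^{m-1}$ nonzero values. Then some $a\ne0$ satisfies*
$$\Big|\sum_w\nu(w)(-1)^{\langle w,a\rangle}\Big|\ge\sqrt{t/2}.$$

**Theorem 5.** *Let $K\ge1$, $\beta=1/(2^K+K)$ and $L=2^k\ge4$. There is a network with $O(K^22^KL)$ edges, capacities in $\{1,2\}$ and $M=O(KL)$ terminal beams for which, with bufferless relays,*
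$$\mu^*(\delta)\ge\frac\beta9\min\Big\{\frac{\beta}{6\delta},\ L^{K/2}\Big\}\qquad\text{for all }0\le\delta\le\beta/6 .$$
*At $\delta=0$, the minimum is $L^{K/2}$.*

*Proof.* **Construction:** We build a core graph together with a list of conflicting pairs of edges. We then enforce the conflicts through the 1-2-1 constraint.

*Step 1: the core.* All core edges have capacity one. Some are called *exposed*, and the others are called *links*.

There is one *stage* for each pair $(g,a)$ with $g\in[K]$ and $a\in\mathbb F_2^k\setminus\{0\}$. The stages are arranged in lexicographic order. Stage $(g,a)$ has a junction relay and two disjoint exposed edges $e(g,a,0)$ and $e(g,a,1)$, which we say belong to *group* $g$. An *exit link* joins the head of each of these edges to the next junction, or to $D$ after the last stage. A link joins $S$ to a relay $s_0$, and one more exposed edge $e_*$ joins $s_0$ to the first junction.

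*Entry links* join the junction of stage $(g,a)$ to the tails of its exposed edges:

- If $a$ has Hamming weight one, there is one entry link to each of the two edges.
- Otherwise, fix a decomposition $a=a'+a''$ into nonzero vectors of smaller weight. For each $(x',x'')\in\mathbb F_2^2$, add an entry link to $e(g,a,x'+x'')$. Declare it in conflict with the exit link of $e(g,a',x'+1)$, and also with that of $e(g,a'',x''+1)$.

For each $g$, add new *cover links* to form a *cover path*. It runs from $s_0$ through all the edges of group $g$, in lexicographic order of $(a,x)$, and then to $D$. At each edge $e(g,a,x)$, declare an entering link and a leaving link in conflict if exactly one of them is a cover link. The total number of conflicts is $P\le14KL$.

Call a core path *admissible* if it does not contain both links of any conflict. Such a path cannot switch between cover links and entry or exit links. It is therefore either one of the $K$ cover paths, or it uses one edge $e(g,a,x_{g,a})$ in every stage.

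In the second case, the conflicts force $x_{g,a}=x_{g,a'}+x_{g,a''}$. By induction on weight, $x_{g,a}=\langle w_g,a\rangle$ for some $w=(w_1,\dots,w_K)\in(\mathbb F_2^k)^K$. Conversely, each $w$ gives one admissible path, which we call *data path* $w$.

*Step 2: the guards.* For conflict $i\in[P]$, insert a new relay, called a *gate*, into each of its two links. Add two relays $\alpha_i$ and $\omega_i$. Add edges of capacity two from $S$ to $\alpha_i$, from $\alpha_i$ to both gates, from both gates to $\omega_i$, and from $\omega_i$ to $D$. A *guard* is a path $S\to\alpha_i\to\text{gate}\to\omega_i\to D$. Guards are the only paths of capacity two. Set $M=P+1$.

*Step 3: spreading.* Replace each non-exposed edge by $2K/\beta$ parallel two-hop copies of the same capacity. We keep the same names for paths, whichever copies they use. The resulting graph is acyclic and has the stated size.

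**The states:** Every path passes through $s_0$ or one of the relays $\alpha_i$. A state with $P-i$ guards, where $i\ge1$, thus has total capacity at most $2(P-i)+(i+1)\le2P$.

If a state has $P$ guards, any further path avoids all the relays $\alpha_i,\omega_i$ and one gate of each conflict. It is therefore an admissible core path. Conversely, $P$ guards can be added to any admissible core path.

So a slot either has total capacity at most $2P$, or consists of $P$ guards and one data or cover path. We call slots of the latter kinds *data slots* and *cover slots*.

**Achievability with unlimited memory:** Use each cover path with probability $\beta$, and a uniformly random data path with probability $2^K\beta$. Add $P$ guards, and choose the parallel copies uniformly. Guards use no exposed edges.

Suppose that all $K$ edges of $A$ are exposed. If $A$ contains one edge from each group, a uniform data path avoids it with probability $2^{-K}$. Otherwise some cover path avoids it. In both cases, the core path avoids $A$ with probability at least $\beta$.

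Suppose that at most $K-1$ edges of $A$ are exposed. Then either they miss two groups, or they consist of one edge from each of $K-1$ groups. The core path avoids them with probability at least $2\beta$. Each other edge of $A$ has mean load at most $\beta/K$, by Step 3.

In all cases $\mathbb E\,u_A\ge2P+\beta$, and so
$$C(\infty)\ge2P+\beta. \tag{8}$$

**Outer Bound:** Consider any $T\le L^K/2$ slots. Let $t$ of them be data slots, and let $t_g$ be cover slots of group $g$. Let $\rho$ be the minimum, over $A$, of the number of data and cover slots whose core path avoids $A$. Then $\min_Au_A([T])\le2PT+\rho$.

Tapping $e_*$ and one edge in each group other than $g$ shows that $\rho\le t_g$ for every $g$.

Next apply Lemma 1, with $\nu(w)$ equal to the number of data slots on data path $w$. It gives a nonzero vector $a=(a_1,\dots,a_K)$. Form $\hat a$ by replacing every zero block of $a$ with an arbitrary nonzero vector. For $x\in\mathbb F_2^K$, let $N(x)$ count the data slots with $\langle w_g,\hat a_g\rangle=x_g$ for all $g$.

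The parity $\langle w,a\rangle=\sum_{g:a_g\ne0}x_g$ splits the vectors $x$ into two halves. By the lemma, one half accounts for at most $(t-\sqrt{t/2})/2$ slots. Hence some $x$ has
$$N(x)\le2^{-K}\big(t-\sqrt{t/2}\big).$$
The set $\{e(g,\hat a_g,x_g+1):g\in[K]\}$ meets every cover path and misses exactly these $N(x)$ data slots. Therefore $\rho\le N(x)$, and
$$T\ge t+\sum_gt_g\ge\frac\rho\beta+\sqrt{t/2}.$$

If $t\ge T/3$, this gives $\rho\le\beta(T-\sqrt T/3)$. If $t<T/3$, the same bound follows from $\rho\le2^{-K}t\le\beta T/2$, since $2^{-K}\le3\beta/2$. Combining this with (5) and (8), we obtain
$$C(\mu)\le C(\infty)+\frac{\mu-\beta\sqrt T/3}{T}\qquad\text{for }1\le T\le L^K/2 .$$

Thus $C(\mu)\ge C(\infty)-\delta$ implies $\mu\ge\beta\sqrt T/3-\delta T$. Choose
$$T=\min\big\{L^K/2,\ \lfloor(\beta/(6\delta))^2\rfloor\big\}.$$
Then $\delta\sqrt T\le\beta/6$, so $\mu\ge\beta\sqrt T/6$. Since $T\ge\frac12\min\{L^K,(\beta/(6\delta))^2\}$ and $6\sqrt2<9$, the theorem follows. ∎

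**Corollary 1.** *Fix $K$, and let $m$ be sufficiently large and $0<\delta\le\beta/6$. Consider all networks with bufferless relays, at most $m$ edges, capacities at most two and any $M$. The supremum of $\mu^*(\delta)$ over these networks is*
$$\Omega_K\big(\min\{1/\delta,\,m^{K/2}\}\big)\quad\text{and}\quad O_K\big(\min\{1/\delta,\,m^{K/2}\}\log(m/\delta)\big).$$

*Proof.* Apply Theorem 4 with $\Lambda=2K$, and Theorem 5 with $L=\Theta_K(m)$. ∎

### C. A Single Beam

For $M=K=1$, Theorems 2 and 3 show that one packet of the largest size suffices if the capacities are equal or the network is a diamond. On a general graph, this fails even when the capacities are almost equal.

**Theorem 6.** *For every $L=2^k\ge8$, there is a network with $M=K=1$, $O(L^2)$ edges and all capacities in $[1,1+5/L]$ for which, with bufferless relays, $\mu^*(0)\ge\sqrt L/4$.*

*Proof.* **Construction:** Order the nonzero vectors $a\in\mathbb F_2^k$, and give each two *stage edges* $e(a,0)$ and $e(a,1)$. These edges share no endpoints. For each $w\in\mathbb F_2^k$, *row* $w$ is a path through the edges $e(a,\langle w,a\rangle)$ in order, completed by $L$ private three-hop segments. The middle edge of each segment is a *toll*. Each toll also lies on its own *filler* path, which joins it to $S$ and to $D$ by private two-hop connections.

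Define a probability distribution $y$ on the edges. Stage edges have weight $\eta$. Each toll of row $w$ has weight $\eta_w$, where the $\eta_w$ are distinct numbers in $[\eta,2\eta]$. All other edges have weight zero. Write $y(p)$ for the total weight of a path $p$. There are $L^2$ tolls, so $\eta\le L^{-2}$, and every row or filler has weight at most $3/L$.

Give each edge the capacity $\max_p 1/(1-y(p))$, taken over the rows and fillers $p$ that contain it. All capacities lie in $[1,1+5/L]$. Every row and filler has a private edge, so it has capacity exactly $1/(1-y(p))$.

Call a path *stray* if it uses a stage edge but is not a row. We claim that every path satisfies
$$c(p)\,(1-y(p))\le1, \tag{9}$$
with strict inequality for stray paths. There are two cases.

- If $p$ uses a private edge of a filler, it also uses that filler's toll, of weight $\eta_w$ say. Then $c(p)\le1/(1-\eta_w)$ and $y(p)\ge\eta_w$. The last inequality is strict if $p$ uses a stage edge.
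- Otherwise, $p$ consists of $L$ segments and $L-1$ stage edges. Among the rows that contribute a segment, let $p'$ have the smallest toll weight. Then $c(p)\le c(p')$ and $y(p)\ge y(p')$. The last inequality is strict unless $p=p'$.

**Achievability with unlimited memory:** Send a volume $x_p=2/L$ on each row and $x_p=1-2/L$ on each filler, and let $F=\sum_px_p$. Every edge of positive weight has load one, and no edge has more. So a volume of at least $F-1$ avoids Eve. The time used is $\sum_px_p(1-y(p))=F-1$. By (4), $C(\infty)\ge1$.

**Outer Bound:** Let $\mu<\sqrt L/4$. Consider a schedule with $n$ slots, of which $n_1$ use rows and $n_2$ use stray paths. We bound (1) by averaging over three random strategies for Eve. The constant $\gamma>0$ below depends only on the network.

First, tap one edge drawn from $y$ throughout. By (9),
$$\Phi_\mu\le n-\gamma n_2. \tag{10}$$

Second, draw the edge from $y$ conditioned on being a toll. Every path contains a toll, so this strictly raises the probability of tapping any path without stage edges. All capacities are at most two, so
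$$\Phi_\mu\le(1-\gamma)(n-n_1-n_2)+2(n_1+n_2). \tag{11}$$

Third, the schedule contains at least $\lfloor2n_1/L\rfloor-n_2$ disjoint intervals, each with exactly $L/2$ row slots and no stray slot. In each such interval, apply Lemma 1 to the volumes sent on the rows. It selects a stage whose two edge loads differ by at least $\sqrt L/2$.

Draw an edge $e$ from $y$ and tap it, with one exception. In each interval where $e$ is the lighter edge of the selected stage, tap the heavier edge instead. Each such detour takes at most two moves and occurs with probability $\eta$. Hence
$$\Phi_\mu\le n-\eta\,\big(\sqrt L/2-2\mu\big)\big(\lfloor2n_1/L\rfloor-n_2\big). \tag{12}$$

Suppose that $C(\mu)\ge1$. By Theorem 1, superadditivity and (10), there are schedules with $n\to\infty$ and $\Phi_\mu/n\to1$. Then (10) gives $n_2/n\to0$, and (12) gives $n_1/n\to0$. This contradicts (11). Therefore $C(\mu)<C(\infty)$. ∎

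## V. Conclusions

With bufferless relays, the secure capacity under a memory limit $\mu$ is governed by an eavesdropper who pays $\mu$ for each move. For the unit capacity classes solved in [1], this gives the exact memory–rate tradeoff, and fewer than $K$ packets achieve capacity. With capacities in $\{1,2\}$ and many beams, the requirement can grow as $|E|^{K/2}$ for fixed $K$. For small positive additive loss, our worst-case bounds match up to a logarithmic factor.

Two questions remain open. At exactly zero loss, we only place the worst-case memory between orders $|E|^{K/2}$ and $|E|^K$. We also do not know the tradeoff for relays with buffers, beyond the cases in Section III-A.

## References

[1] G. K. Agarwal, Y. H. Ezzeldin, M. Cardone and C. Fragouli, "Secure communication over 1-2-1 networks," *IEEE ISIT*, 2018, arXiv:1801.03061.

[2] Y. H. Ezzeldin, M. Cardone, C. Fragouli and G. Caire, "Gaussian 1-2-1 networks: Capacity results for mmWave communications," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

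[3] N. Cai and R. W. Yeung, "Secure network coding," *IEEE ISIT*, 2002.

[4] M. Milanian, M. Jeong and M. Cardone, "On the secrecy capacity of 1-2-1 atomic networks," arXiv:2405.05823, 2024.

[5] Y. H. Ezzeldin, M. Cardone and C. Fragouli, "Multilevel secrecy over 1-2-1 networks," *IEEE ITW*, 2020.

[6] O. Gungor, J. Tan, C. E. Koksal, H. El Gamal and N. B. Shroff, "Secrecy outage capacity of fading channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] H. Ahmadi and R. Safavi-Naini, "Multipath private communication: An information theoretic approach," arXiv:1401.3659, 2014.

[8] A. Lafourcade and A. Vardy, "Asymptotically good codes have infinite trellis complexity," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[9] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[10] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

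[11] A. Borodin, N. Linial and M. E. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, 1992.

[12] Y. P. Aneja, R. Chandrasekaran and K. P. K. Nair, "Maximizing residual flow under an arc destruction," *Networks*, vol. 38, 2001.

[13] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[14] H. N. Gabow, S. N. Maheshwari and L. J. Osterweil, "On two problems in the generation of program test paths," *IEEE Trans. Softw. Eng.*, vol. 2, 1976.

[15] B. Chazelle, *The Discrepancy Method*, Cambridge University Press, 2000.

## Appendix: Proof of Lemma 1

Write $\hat\nu(a)=\sum_w\nu(w)(-1)^{\langle w,a\rangle}$. The Cauchy–Schwarz inequality on the support of $\nu$ gives $\hat\nu(0)^2\le2^{m-1}\sum_w\nu(w)^2$. Parseval's identity and $\nu(w)^2\ge\nu(w)$ then give
$$\sum_{a\ne0}\hat\nu(a)^2=2^m\sum_w\nu(w)^2-\hat\nu(0)^2\ge2^{m-1}\sum_w\nu(w)^2\ge2^{m-1}t .$$
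The sum on the left has fewer than $2^m$ terms, so one of them is at least $t/2$. ∎
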